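# An elementary proof of the limit theorems for deformations estimated by minimal Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lescornel and Loubes estimate parametric increasing deformations of a law on the real line by aligning several samples in Wasserstein distance. We give short proofs of their consistency and central limit theorems. The main step rewrites the estimating equation, up to a negligible error, in terms of sums that do not depend on the ordering of the samples. The ordinary central limit theorem then applies. For an identifiable interior parameter and an invertible limiting Hessian, it is enough that the support of the template be a compact interval and that the inverse deformations have a jointly continuous first derivative in the parameter, in the coordinates of the template. No density is needed.

**AMS Classification:** 62F12, 62E20.

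**Keywords:** Registration of distributions, Wasserstein distance, order statistics.

## 1 Introduction

Samples that describe the same phenomenon are often recorded on different scales, and must be aligned before they can be pooled. In the model of Lescornel and Loubes [8], each of $J$ real samples comes from one unknown law $\mu$ through an increasing map that depends on a finite-dimensional parameter. The parameters are estimated by undoing candidate deformations and minimizing the squared Wasserstein distances between consecutive samples.

The main result of [8], Theorem 4.1, gives the Gaussian limit of this estimator. It rests on a consistency theorem, proved through uniform convergence of the criterion. The limit law is then obtained, after Freitag and Munk [6], from Donsker's theorem, the Hadamard differentiability of the quantile map and of an integral functional, the functional delta method, and the convergence of the Hessian. Consistency in this model is also studied in [1]. For a related criterion based on barycenters, limit theorems are proved in [4, 5] under conditions designed for strong approximation of the quantile process. Those results allow unbounded supports, which neither the central limit theorem of [8] nor ours does.

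Our proof needs no limit theorem for processes. At the true parameter, the gradient of the criterion is made of sums $\sum_i g(x_{(i)})(x_{(i)}-y_{(i)})$, where $x$ and $y$ are two samples from $\mu$. If $\Gamma'=g$, then

$$\sum_i g(x_{(i)})(x_{(i)}-y_{(i)})\approx\sum_i\big[\Gamma(x_{(i)})-\Gamma(y_{(i)})\big]=\sum_i\big[\Gamma(x_i)-\Gamma(y_i)\big].$$

The last sum has independent terms. When $g$ is continuous and the support of $\mu$ is a compact interval, the error is $o(1)\sum_i|x_{(i)}-y_{(i)}|$, which is $o_{\mathbb P}(\sqrt n)$ by the formula for a binomial variance. We carry out this computation directly at the estimator, so second derivatives never appear. For consistency, we use that increasing maps preserve the uniform distance between distribution functions. This replaces the uniform convergence of the criterion.

The limit theorems we use are the strong law of large numbers, the Glivenko–Cantelli theorem and the central limit theorem for bounded i.i.d. vectors. No result of [8] is assumed.

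Several ingredients have precedents. Approximating linear combinations of order statistics by independent sums is classical [10, 11, 12], and smooth weights are known to make a density unnecessary there [11]. Taylor expansion of a test function along a transport plan is used for multivariate transport functionals by Kono [7, Section 2.3]. Our primitives are, up to constants, Wasserstein score functions in the sense of Li and Zhao [9]. The estimates in Lemma A.1 are standard (see [2]), and we reprove them. What this note contributes is the short derivation of the theorems of [8] from these ideas.

Section 2 sets up the model. Sections 3 and 4 state the results on consistency and on the limit law, and Section 5 gives two examples. All the proofs of these results are in the Appendix.

## 2 The deformation model and its estimator

Fix $J\ge2$, a compact convex set $\Lambda\subset\mathbb R^d$, Borel sets $I_a,I_b\subset\mathbb R$, and maps $\varphi_\lambda:I_a\to I_b$ for $\lambda\in\Lambda$. The variables $\varepsilon_{ij}$, $i\ge1$, $1\le j\le J$, are i.i.d. with law $\mu$, distribution function $F$ and quantile function $Q=F^{-1}$. The data are

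$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J.$$

We write $\mu_j$ and $F_j$ for the law and the distribution function of $X_{1j}$, and $\rightharpoonup$ for weak convergence. We keep the labels of [8] for the assumptions. The first three are in force throughout.

**A0.** $\mu(I_a)=1$.

**A1–A2.** Each $\varphi_\lambda$ is an increasing bijection from $I_a$ onto $I_b$.

Set

$$T_j(\lambda,x)=\varphi_\lambda^{-1}\big(\varphi_{\theta_j^\star}(x)\big),\qquad\text{so that}\qquad T_j(\theta_j^\star,x)=x.$$

Let $\mu_j(\theta)$ be the common law of the variables $\varphi_{\theta_j}^{-1}(X_{ij})=T_j(\theta_j,\varepsilon_{ij})$, $1\le i\le n$, and let $\mu_j^n(\theta)$ be their empirical law.

On the line, the Wasserstein distance $W_2$ is the $L^2(0,1)$ distance between quantile functions. Since $T_j(\lambda,\cdot)$ is increasing, the criterion of [8] is

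$$\begin{aligned}
M_n(\theta)&=\frac1{J-1}\sum_{j=2}^JW_2^2\big(\mu_j^n(\theta),\mu_{j-1}^n(\theta)\big)\\
&=\frac1{(J-1)n}\sum_{j=2}^J\sum_{i=1}^n\big[T_j(\theta_j,\varepsilon_{(i)j})-T_{j-1}(\theta_{j-1},\varepsilon_{(i)j-1})\big]^2,
\end{aligned}\tag{1}$$

where $\varepsilon_{(1)j}\le\dots\le\varepsilon_{(n)j}$ is the sorted $j$-th sample.

The estimator $\widehat\theta^n$ is any measurable minimizer of $M_n$ over $\Theta$. Here $\Theta$ is either $\Lambda^J$ or, when the first sample serves as a reference,

$$\tilde\Theta=\{\theta\in\Lambda^J:\theta_1=\theta_1^\star\}.$$

## 3 Consistency for the parameters and for the template

The other assumptions of [8, Section 3] are the following.

**A3.** $T_j(\lambda,\cdot)\in L^2(\mu)$ for all $j$ and $\lambda$. In particular, $\mu$ has a finite second moment.

**A4.** For each $y\in I_b$, the map $\lambda\mapsto\varphi_\lambda^{-1}(y)$ is $C^1$ on $\Lambda$. The gradient in $\lambda$ is written $\partial$.

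**A5.** There is a function $H$, belonging to every $L^2(\mu_j)$, such that $\sup_\lambda\|\partial\varphi_\lambda^{-1}\|\le H$.

**A6.** The only $\theta\in\Theta$ for which the $J$ maps $T_j(\theta_j,\cdot)$ coincide $\mu$-almost everywhere is $\theta^\star$.

### 3.1 Convergence of $\widehat\theta^n$

**Theorem 3.1.** *Under **A0**–**A4** and **A6**, $\widehat\theta^n\to\theta^\star$ almost surely.*

This contains Theorem 3.1 of [8], which also assumes **A5** and gives convergence in probability.

### 3.2 Recovery of $\mu$

Put $\widehat\mu_j^n=\mu_j^n(\widehat\theta^n)$ and $\widehat\mu^n=J^{-1}\sum_j\widehat\mu_j^n$. The next statement contains Theorem 3.2 and Proposition 3.3 of [8].

**Theorem 3.2.** *Under **A0**–**A6**, almost surely, $W_2(\widehat\mu_j^n,\mu)\to0$ for every $j$ and $W_2(\widehat\mu^n,\mu)\to0$.*

## 4 Fluctuations of the estimated parameters

### 4.1 Assumptions

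As in [8, Section 4], we now take $\Theta=\tilde\Theta$ and require **A6** on this set only. Vectors $u=(u_2,\dots,u_J)\in(\mathbb R^d)^{J-1}$ are completed by $u_1=0$. The additional assumptions of [8] are these, except that we let the supports depend on $j$.

**AL1.** The map $(\lambda,y)\mapsto\varphi_\lambda^{-1}(y)$ is $C^2$ on $\Lambda\times I_b$.

**AL2.** The support of $\mu_j$ is a compact interval $[\alpha_j,\beta_j]\subset I_b$.

**AL3.** On this interval, $F_j$ is $C^1$ with a strictly positive derivative.

We need only the following weaker condition.

**B.** The support of $\mu$ is a compact interval $[p,q]\subset I_a$, and each $\partial T_j$ is continuous on $\Lambda\times[p,q]$.

Indeed, under **AL1** and **AL2** the map $\varphi_{\theta_j^\star}^{-1}$ is a homeomorphism from $[\alpha_j,\beta_j]$ onto a compact interval. It carries $\mu_j$ to $\mu$, so that interval is the support of $\mu$. Its inverse $\varphi_{\theta_j^\star}$ is continuous there, and hence so is $\partial T_j(\lambda,x)=\partial\varphi_\lambda^{-1}(\varphi_{\theta_j^\star}(x))$.

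We also assume that $\theta_2^\star,\dots,\theta_J^\star$ are interior points of $\Lambda$. This is implicit in [8], where the gradient is set to zero at the minimizer. Example 1 shows that the Gaussian limit can fail otherwise, and Proposition 4.3 gives the limit in that case too.

### 4.2 The limit law

Put $c=2/(J-1)$. Write $k\sim j$ when $1\le k\le J$ and $|k-j|=1$. Define functions from $[p,q]$ to $\mathbb R^d$ by

$$g_j(x)=\partial T_j(\theta_j^\star,x),\qquad\Gamma_j(x)=\int_p^xg_j(s)\,ds.$$

Let $\mathbb G_1,\dots,\mathbb G_J$ be independent standard Brownian bridges. We define a symmetric matrix $\Phi$, i.i.d. vectors $\xi_i=(\xi_{ij})_j$ and a centered Gaussian vector $Z=(Z_j)_j$ by setting, for $2\le j\le J$,

$$(\Phi u)_j=c\sum_{k\sim j}\int g_j\,\big(g_j^\top u_j-g_k^\top u_k\big)\,d\mu,\tag{2}$$

$$\xi_{ij}=c\sum_{k\sim j}\big[\Gamma_j(\varepsilon_{ik})-\Gamma_j(\varepsilon_{ij})\big],\tag{3}$$

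$$Z_j=c\sum_{k\sim j}\int_p^qg_j(s)\big[\mathbb G_j(F(s))-\mathbb G_k(F(s))\big]\,ds.\tag{4}$$

Since $g_j(Q(t))=\partial\varphi_{\theta_j^\star}^{-1}(F_j^{-1}(t))$, for $d=1$ the matrix $\Phi$ is the tridiagonal matrix of [8, (8)–(10)].

**Theorem 4.1.** *Assume **A0**–**A4**, **A6** and **B**. Suppose that $\theta_2^\star,\dots,\theta_J^\star$ are interior to $\Lambda$ and that $\Phi$ is invertible. Then*

$$\sqrt n\,(\widehat\theta^n-\theta^\star)=\Phi^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_{\mathbb P}(1)\rightharpoonup\Phi^{-1}Z.$$

*In particular, this holds with **AL1**–**AL3** in place of **B**. In that case, with $f=F'$,*

$$Z_j=\frac2{J-1}\int_0^1\frac{\partial\varphi_{\theta_j^\star}^{-1}\big(F_j^{-1}(t)\big)}{f(F^{-1}(t))}\sum_{k\sim j}\big[\mathbb G_j(t)-\mathbb G_k(t)\big]\,dt,\tag{5}$$

*where $1/f$ is read as $0$ at points where $f$ is infinite.*

The sum in (5) is $2\mathbb G_j-\mathbb G_{j-1}-\mathbb G_{j+1}$ for $j<J$, and $\mathbb G_J-\mathbb G_{J-1}$ for $j=J$. The second assertion is therefore Theorem 4.1 of [8], for every $d\ge1$.

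The two complements below are not used in its proof.

**Proposition 4.2.** *Under **A0**–**A4** and **B**, the matrix $\Phi$ is positive semidefinite. It is invertible if and only if, for each $j\ge2$, the $d$ coordinates of $g_j$ are linearly independent in $L^2(\mu)$.*

**Proposition 4.3.** *Keep the assumptions of Theorem 4.1, but allow the $\theta_j^\star$ to lie on the boundary of $\Lambda$. Let $\Pi$ be the projection onto the closed cone generated by $\tilde\Theta-\theta^\star$, for the inner product $u^\top\Phi v$. Then $\sqrt n(\widehat\theta^n-\theta^\star)\rightharpoonup\Pi(\Phi^{-1}Z)$.*

The first is proved by the sum-of-squares argument of [5, Remark 1]. The second is a boundary limit of the kind introduced by Chernoff [3].

## 5 Applications

### 5.1 Example 1: Translations

Let $\varphi_\lambda(x)=x+\lambda$. Then $g_j=-1$, and (2)–(3) give $(\Phi^{-1}\xi_i)_j=\varepsilon_{ij}-\varepsilon_{i1}$.

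Take $J=2$, $\Lambda=[0,1]$, $\theta^\star=(0,0)$ and $\mu$ uniform on $[0,1]$. Assumptions **A0**–**A6** (on $\tilde\Theta$) and **AL1**–**AL3** hold, $\Phi=2$, and $\Phi^{-1}Z$ has law $\mathcal N(0,1/6)$. But $\sqrt n(\widehat\theta_2^n-\theta_2^\star)\ge0$. So the interior condition cannot be removed from Theorem 4.1, here or in [8].

### 5.2 Example 2: Location and scale

Let $\varphi_\lambda(x)=\lambda_1+\lambda_2x$, with $\Lambda\subset\mathbb R\times(0,\infty)$ and interior parameters $\theta_j^\star=(m_j,\sigma_j)$. Then $g_j(x)=-(1,x)^\top/\sigma_j$. By Proposition 4.2, Theorem 4.1 applies whenever the support of $\mu$ is a compact interval of positive length, even if $\mu$ has atoms or is singular. To first order, the estimator depends only on the first two empirical moments of each sample.

## A Appendix: proofs

### A.1 Empirical quantiles

Let $\bar F_j^n$ be the empirical distribution function of $\varepsilon_{1j},\dots,\varepsilon_{nj}$. Its quantile function $Q_j^n$ equals $\varepsilon_{(i)j}$ on $((i-1)/n,i/n]$. By the Glivenko–Cantelli theorem,

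$$\delta_n:=\max_j\sup_s|\bar F_j^n(s)-F(s)|\to0\quad\text{a.s.}$$

Norms of quantile functions are taken on $(0,1)$.

**Lemma A.1.**

1. *If $\mu$ has a finite second moment, then $\|Q_j^n-Q\|_2\to0$ a.s.*
2. *If the support of $\mu$ is a compact interval $[p,q]$, then $\mathbb E\|Q_j^n-Q\|_1\le(q-p)/(2\sqrt n)$ and $\|Q_j^n-Q\|_\infty\to0$ a.s.*

*Proof.* Let $\tau$ be the projection of $\mathbb R$ onto any compact interval $[p,q]$. Then $|\tau x-\tau y|=\int_p^q|\mathbf 1_{x\le s}-\mathbf 1_{y\le s}|\,ds$. Also, $Q(t)\le s$ is equivalent to $t\le F(s)$, and likewise for $Q_j^n$. Fubini's theorem gives

$$\|\tau Q_j^n-\tau Q\|_1=\int_p^q|\bar F_j^n(s)-F(s)|\,ds.\tag{6}$$

*Part 1.* By (6), $\|\tau Q_j^n-\tau Q\|_2^2\le(q-p)^2\delta_n\to0$. The strong law gives

$$\|Q_j^n-\tau Q_j^n\|_2^2=\frac1n\sum_i(\varepsilon_{ij}-\tau\varepsilon_{ij})^2\to\|Q-\tau Q\|_2^2.$$

Hence $\limsup_n\|Q_j^n-Q\|_2\le2\|Q-\tau Q\|_2$ a.s. Now let $q=-p$ tend to infinity through the integers.

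*Part 2.* Take $[p,q]$ to be the support. The first claim follows from (6) and $\operatorname{Var}\bar F_j^n(s)\le1/(4n)$.

For the second, extend $Q$ by $p$ on $(-\infty,0]$ and by $q$ on $[1,\infty)$. A jump of $Q$ would be a gap in the support, so $Q$ is uniformly continuous. The definition of $\delta_n$ gives $Q(t-\delta_n)\le Q_j^n(t)\le Q(t+\delta_n)$, and the claim follows. ∎

### A.2 Proof of Theorems 3.1 and 3.2

By (1) and Lemma A.1(1), we have $M_n(\widehat\theta^n)\le M_n(\theta^\star)\to0$ a.s. Fix an outcome for which this holds and $\delta_n\to0$. Since $\Theta$ is compact, it suffices to show that every subsequential limit $\theta$ of $\widehat\theta^n$ equals $\theta^\star$. We argue along such a subsequence.

By **A4**, $T_j(\widehat\theta_j^n,\cdot)\to T_j(\theta_j,\cdot)$ pointwise, so $\mu_j(\widehat\theta^n)\rightharpoonup\mu_j(\theta)$. Every set $\{x:T_j(\lambda,x)\le y\}$ is the intersection of $I_a$ with a lower half-line, possibly empty or all of $\mathbb R$. The distribution functions of $\mu_j^n(\widehat\theta^n)$ and $\mu_j(\widehat\theta^n)$ therefore differ by at most $\delta_n$. Consequently

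$$\mu_j^n(\widehat\theta^n)\rightharpoonup\mu_j(\theta).$$

The integrals of a bounded $1$-Lipschitz function against $\mu_j^n(\widehat\theta^n)$ and $\mu_{j-1}^n(\widehat\theta^n)$ differ by at most $((J-1)M_n(\widehat\theta^n))^{1/2}$, which tends to $0$. Thus $\mu_1(\theta)=\dots=\mu_J(\theta)$.

For each $y$, the $J$ sets $\{x:T_j(\theta_j,x)\le y\}$ are nested and have the same $\mu$-measure, so they agree up to null sets. Letting $y$ range over the rationals shows that the maps $T_j(\theta_j,\cdot)$ agree $\mu$-almost everywhere. By **A6**, $\theta=\theta^\star$. This proves Theorem 3.1.

Theorem 3.2 follows much as in [8]. The mean value inequality and **A5** give

$$W_2(\widehat\mu_j^n,\mu)\le\|\widehat\theta_j^n-\theta_j^\star\|\Big(\frac1n\sum_iH(X_{ij})^2\Big)^{1/2}+\|Q_j^n-Q\|_2\to0\quad\text{a.s.}$$

Averaging optimal couplings gives $W_2^2(\widehat\mu^n,\mu)\le J^{-1}\sum_jW_2^2(\widehat\mu_j^n,\mu)$. ∎

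### A.3 Proof of Theorem 4.1

Write $u=\widehat\theta^n-\theta^\star$, $v_n=\sqrt n\,u$ and $S_n=n^{-1/2}\sum_i\xi_i$. By **B**, the maps $\partial T_j$ have a common bounded nondecreasing modulus of continuity $\omega$ for the distance $\|\lambda-\lambda'\|+|x-x'|$. Theorem 3.1 and Lemma A.1(2) give

$$\rho_n:=\omega\Big(\|u\|+\max_{i,j,k}|\varepsilon_{(i)j}-\varepsilon_{(i)k}|\Big)\to0\quad\text{a.s.},$$

$$D_n:=\max_{j,k}\frac1n\sum_i|\varepsilon_{(i)j}-\varepsilon_{(i)k}|=O_{\mathbb P}(n^{-1/2}).$$

**Step 1: The gradient at the estimator.** Differentiating (1) gives, for $2\le j\le J$,

$$\nabla_jM_n(\widehat\theta^n)=\frac cn\sum_{k\sim j}\sum_{i=1}^n\partial T_j(\widehat\theta_j^n,\varepsilon_{(i)j})\big[T_j(\widehat\theta_j^n,\varepsilon_{(i)j})-T_k(\widehat\theta_k^n,\varepsilon_{(i)k})\big].$$

Consider one summand, and put $x=\varepsilon_{(i)j}$, $y=\varepsilon_{(i)k}$. We have

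$$T_k(\widehat\theta_k^n,y)=y+\int_0^1\partial T_k(\theta_k^\star+su_k,y)^\top u_k\,ds,$$

and similarly for $T_j(\widehat\theta_j^n,x)$. Also $\Gamma_j(x)-\Gamma_j(y)=\int_y^xg_j$. The definition of $\rho_n$ therefore yields

$$\begin{aligned}
\partial T_j(\widehat\theta_j^n,x)&=g_j(x)+O(\rho_n),\\
T_j(\widehat\theta_j^n,x)-T_k(\widehat\theta_k^n,y)&=x-y+g_j(x)^\top u_j-g_k(x)^\top u_k+O(\rho_n\|u\|),\\
g_j(x)(x-y)&=\Gamma_j(x)-\Gamma_j(y)+O(\rho_n|x-y|).
\end{aligned}$$

The implied constants are deterministic and independent of $i$ and $n$. Since $\rho_n$ and the $g_j$ are bounded, the summand equals

$$\Gamma_j(x)-\Gamma_j(y)+g_j(x)\big[g_j(x)^\top u_j-g_k(x)^\top u_k\big]+O\big(\rho_n(|x-y|+\|u\|)\big).$$

Apart from the error, each term involves $x$ alone or $y$ alone. Its sum over $i$ is thus the same for the sorted and the unsorted samples. Hence

$$\nabla M_n(\widehat\theta^n)=-n^{-1/2}S_n+\Phi_nu+O\big(\rho_n(D_n+\|u\|)\big).$$

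Here $\Phi_n$ is given by (2), with $\mu$ replaced in the $j$-th row by the empirical law of $\varepsilon_{1j},\dots,\varepsilon_{nj}$. By the strong law, $\Phi_n\to\Phi$ a.s. We conclude that

$$\sqrt n\,\nabla M_n(\widehat\theta^n)=\Phi v_n-S_n+o_{\mathbb P}(1)\,(1+\|v_n\|).\tag{7}$$

**Step 2: The limit of $S_n$.** The $\xi_i$ are i.i.d., bounded and centered. Put $Y_j(s)=\mathbf 1_{\varepsilon_{1j}\le s}-F(s)$. Then (3) reads

$$\xi_{1j}=c\sum_{k\sim j}\int_p^qg_j(s)\big[Y_j(s)-Y_k(s)\big]\,ds.$$

The $Y_j$ are independent and centered, with covariance $F(s\wedge s')-F(s)F(s')$. The same is true of the $\mathbb G_j\circ F$. Comparing with (4), we see that $\xi_1$ and $Z$ have the same covariance matrix. The central limit theorem gives $S_n\rightharpoonup Z$.

**Step 3: Conclusion.** Almost surely, $\widehat\theta^n$ is an interior minimizer for all large $n$, and then the left side of (7) vanishes. Thus

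$$v_n=\Phi^{-1}S_n+o_{\mathbb P}(1)(1+\|v_n\|).$$

Taking norms shows that $v_n=O_{\mathbb P}(1)$. Therefore $v_n=\Phi^{-1}S_n+o_{\mathbb P}(1)\rightharpoonup\Phi^{-1}Z$.

Under **AL1**–**AL3**, the function $Q=\varphi_{\theta_j^\star}^{-1}\circ F_j^{-1}$ extends to an increasing $C^1$ bijection from $[0,1]$ onto $[p,q]$. Its inverse is $F$, so $Q'=1/(f\circ Q)$. The substitution $s=Q(t)$ turns (4) into (5). ∎

### A.4 Proof of Proposition 4.2

Grouping the terms of (2) by pairs of neighbours gives

$$u^\top\Phi u=c\sum_{j=2}^J\int\big(g_j^\top u_j-g_{j-1}^\top u_{j-1}\big)^2\,d\mu\ge0.$$

Since $u_1=0$, this vanishes exactly when $g_j^\top u_j=0$ $\mu$-almost everywhere for every $j\ge2$. ∎

### A.5 Proof of Proposition 4.3

Steps 1 and 2 of Section A.3 do not use the interior condition. Let $C_n=\sqrt n(\tilde\Theta-\theta^\star)$. This set is closed and convex, and minimality gives

$$(w-v_n)^\top\nabla M_n(\widehat\theta^n)\ge0\qquad\text{for all }w\in C_n.\tag{8}$$

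The matrix $\Phi$ is positive definite by Proposition 4.2. So (7) and (8) with $w=0$ give $v_n=O_{\mathbb P}(1)$.

By (7), we can then write $\sqrt n\,\nabla M_n(\widehat\theta^n)=\Phi(v_n-y_n)$, where $y_n=\Phi^{-1}S_n+o_{\mathbb P}(1)$. Inequality (8) now says that $v_n=\Pi_n(y_n)$, where $\Pi_n$ is the projection onto $C_n$ for the inner product defined by $\Phi$.

The sets $C_n$ increase and their union is dense in the cone, so $\Pi_n\to\Pi$ pointwise. These projections are $1$-Lipschitz for that inner product, so the convergence is uniform on compact sets. Since $y_n\rightharpoonup\Phi^{-1}Z$, we obtain $v_n\rightharpoonup\Pi(\Phi^{-1}Z)$. ∎
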